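# Budgeted Bandit Problems with Arbitrary Random Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a budgeted bandit problem, each pull of one of $K$ arms has a random reward and a random cost, and play ends when a budget $B$ is spent. We determine the distribution-free regret of this problem when the costs need not be bounded, smooth or even integrable. We consider two settings. In the first, cost accrues continuously, like the running time of a job, and a pull may be interrupted at any point after a start-up cost $\lambda$. Writing $R^*$ for the optimal reward, we prove that the minimax regret has order $\min\{R^*,\sqrt{KR^*\log(eB/(\lambda R^*))}\}$, so the tails of the costs play no role. In the second, pulls cannot be interrupted. We give one parameter-free algorithm that is minimax optimal around every cost distribution, and we identify the distributions for which sublinear regret is possible. In both settings the upper and lower bounds match up to universal constants.

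**Keywords:** Budgeted Multi-armed Bandit, Restarts, Heavy Tails, Minimax Regret

## 1. Introduction

A bandit algorithm repeatedly chooses among arms of unknown quality and learns only about the arms it chooses. In the classical problem, the number of pulls is limited. In the budgeted problem, the limit is on total expenditure, and the cost of a pull is itself random. The agent therefore has to find the arm with the best reward per unit of cost, and it pays for the search out of the same budget.

Xia et al. (2015) study this problem with continuous costs, motivated in part by the running time of a job on a cloud instance. They assume that costs lie in $[0,1]$ and that a lower bound on the mean costs is known. They prove a distribution dependent regret bound of $O(\log B)$ and leave the distribution-free regret as a question. Their example raises two further issues. Running times have no natural upper bound, and some jobs never finish. Moreover, a cost that accrues continuously can be cut off by killing the job. We determine the distribution-free regret with no assumption on the tails, both with and without this option.

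With interruption, an action consists of an arm and a cap on its cost. There is a continuum of actions, the feedback is censored, and the value of a cap need not be continuous or unimodal. We propose an algorithm, Budget-Cap, whose regret is

$$O\Big(\sqrt{K\,\gamma B\,\log\frac{e}{\lambda\gamma}}\Big).$$

Here $\gamma$ is the best achievable reward per unit of cost, $\gamma B$ is within 1 of $R^*$, and $\lambda$ is the minimum charge for a pull. We also prove a matching lower bound, including the logarithm.

Without interruption, the tails matter and $\lambda$ does not. We propose an algorithm, Budget-Free, with regret at most $3\sqrt{KR^*}+90\,\delta R^*$. The number $\delta$ solves a fixed point equation involving the share of expenditure that goes to expensive pulls. For every cost distribution, we show that no algorithm does better by more than a constant factor, even one that is told the cost densities up to a factor of two.

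Both analyses start from an inequality that holds on every sample path. It reduces the problem to showing that a single index stays high, so no union bound over arms is needed. For interruptible costs, we also prove that any nearly optimal cap leaves an almost exponential tail below it. This fact replaces all moment assumptions. For uninterruptible costs, the overshoot of the budget can be as large as the regret, so the lower bound works with the renewal function in place of the usual linear relaxation.

Our contributions are thus the following. (1) We obtain what is, to our knowledge, the first tight minimax rate for bandits with interruptions, and it holds for arbitrary running time distributions. (2) We obtain the local minimax regret of budgeted bandits at every cost distribution, including those with infinite mean.

Section 2 reviews earlier work. Sections 3 and 4 treat the two settings, Section 5 compares them on examples, and Section 6 concludes.

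## 2. Related Work

Earlier work falls into two groups, according to whether a pull can be interrupted.

In the first group it cannot. Logarithmic distribution dependent bounds are known for fixed costs (Tran-Thanh et al., 2012), discrete costs (Ding et al., 2013), bounded continuous costs (Xia et al., 2015), and costs with more than two moments (Cayci et al., 2020a). For costs in $[0,1]$, Badanidiyuru et al. (2013) determine the worst-case regret $\sqrt{KR^*}+R^*\sqrt{K/B}$ up to logarithmic factors. Heavy tails have also been studied with a fixed number of rounds, under a bound on a moment of order $p>1$ (Bubeck et al., 2013). In that model, adaptation to the unknown moment is possible for nonnegative losses (Huang et al., 2022; Chen et al., 2025) and has a price in general (Genalti and Metelli, 2026). Section 4 assumes no moment, and its bound is optimal around each individual distribution.

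In the second group, Luby et al. (1993) minimize the time to the first success of one randomized algorithm. They show that a fixed cap is optimal when the distribution is known, and that not knowing it costs a logarithmic factor. Cayci et al. (2019) and Sharoff et al. (2020) obtain logarithmic distribution dependent regret for a finite list of caps. The closest work is that of Cayci et al. (2020b), who allow an interval of caps and obtain regret $O(\sqrt{B\log B})$ under regularity assumptions on the distributions. Section 3 removes these assumptions and the factor $\log B$, and finds the optimal dependence on all parameters.

We borrow several ideas:

- Bounding the total reward through the running minimum of an index is the prevailing charge argument of Weber (1992).
- Bonuses inversely proportional to the number of pulls appear in Simchi-Levi et al. (2022), and confidence levels that fall as an arm is used appear in Audibert and Bubeck (2009).
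- Cutkosky et al. (2020) combine learners through an optimistic index.
- Our subroutine is a phased elimination (Auer and Ortner, 2010) that plays the most informative surviving action (Zhao and Chen, 2019).
- The soft truncation in Section 4 is in the spirit of Catoni (2012).
- The lower bounds average over alternatives as in Auer et al. (2002).

## 3. Budgeted Bandits with Interruptible Costs

Throughout, $C$ is a universal constant that may change from line to line, $x\wedge y=\min\{x,y\}$, and $\|\cdot\|_p$ is the $L^p$ norm. We use Wald's identities freely. We also use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $z$ with probability at most $1/z$.

### 3.1. Problem Formulation

There are $K\ge1$ arms. Each pull of arm $i$ starts an independent job $(r,c)$, drawn from an unknown distribution on $[0,1]\times[\lambda,\infty]$. The reward $r$ and the cost $c$ may be dependent. The minimum charge $\lambda>0$ and the budget $B$ are known.

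In round $t$, the agent chooses an arm $i_t$ and a cap $\tau_t\in[\lambda,\infty)$, and pays $c\wedge\tau_t$. If $c\le\tau_t$, it observes $(r,c)$ and earns $r$. Otherwise it earns nothing and learns only that $c>\tau_t$. Let $B_t$ be the budget left before round $t$. Play ends in the first round $T$ whose payment exceeds $B_T$, and that round earns nothing.

Let $R^*$ be the supremum of the expected total reward over all adaptive policies that know the distributions. The regret of an algorithm is $R^*$ minus its expected total reward. For arm $i$, define

$$\mu_i^r(\tau)=\mathbb E[r\mathbf 1\{c\le\tau\}],\qquad \mu_i^c(\tau)=\mathbb E[c\wedge\tau],\qquad \rho_i(\tau)=\frac{\mu_i^r(\tau)}{\mu_i^c(\tau)}.$$

Let $\gamma=\sup_{i,\tau\ge\lambda}\rho_i(\tau)\le1/\lambda$ and $\Lambda=\gamma B$. We assume $\gamma>0$, since otherwise the regret is zero.

### 3.2. Algorithm

We divide the caps into ranges and assign a *worker* to each pair of an arm and a range. A worker runs Algorithm 1. It uses its largest surviving cap, since one pull then reveals what every smaller cap would have paid and earned.

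**Algorithm 1** Worker (Input: an arm, a range $[\sigma,\bar\sigma]$, a number $a\ge2$)

Set $n_k=2^{k-1}a^{3/4}$ and $\epsilon_k=a^{1/2}n_k^{-3/4}$. Let $k_0$ be the first $k$ with $n_k\ge a^2$. Set $\tau_1=\bar\sigma$.

1. For each phase $k=1,\dots,k_0$:
   - Pull with cap $\tau_k$ until the sum of $c\wedge\sigma$ over the phase is at least $n_k$.
   - From the jobs of this phase, compute $\hat\rho_k(s)=\sum r\mathbf 1\{c\le s\}\big/\sum(c\wedge s)$ for $s\in[\sigma,\tau_k]$.
   - Let $\tau_{k+1}$ be the largest such $s$ with $\hat\rho_k(s)\ge\max\hat\rho_k-\epsilon_k$.
2. In phase $k_0+1$, use the cap $\tau_{k_0+1}$ forever.

The maxima exist because $\hat\rho_k$, like $\rho_i$, is upper semicontinuous.

Algorithm 2 decides which worker makes the next pull. It runs in stages, and each stage uses a guess $g$ for $\gamma$.

**Algorithm 2** The Budget-Cap Algorithm (Input: $\lambda$, $B$)

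For each stage $l=0,1,2,\dots$, until play ends:

1. Set $g=2^{-l}/\lambda$, $N=K(l+1)$, $a=\max\{2,\sqrt{gB/N}\}$ and $H=4\log a$. During this stage, measure all costs and caps in units of $1/g$.
2. For each arm, create $l$ *short* workers with ranges $[2^{-j},2^{1-j}]$, $1\le j\le l$, and one *long* worker with range $[1,H]$.
3. Give a worker that has earned $Y$ and paid $S$ the index $(Y+400a)/S$, which is infinite if $S=0$.
4. While some index is at least $1/4$, let a worker with the largest index make its next pull.

In the units of stage $l$, the minimum charge is $2^{-l}$, the ranges cover $[2^{-l},H]$, and the best ratio is $\gamma_l=\gamma/g$. Note that $2\le H\le2a$.

### 3.3. Regret Analysis

We begin with the benchmark and with the pathwise inequality.

**Lemma 1** *We have $\Lambda-1\le R^*\le\Lambda$.*

**Proof** Given the past, the expected reward of round $t$ is $\mu^r_{i_t}(\tau_t\wedge B_t)\le\gamma\mu^c_{i_t}(\tau_t\wedge B_t)$. This also holds when $B_t<\lambda$, since the left side is then zero. The amounts $c\wedge\tau_t\wedge B_t$ sum to $B$, which gives the upper bound.

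Repeating one pair $(i,\tau)$ would earn at least $\rho_i(\tau)B$ in expectation if round $T$ were rewarded. Omitting that round loses at most 1. ■

**Lemma 2** *Suppose that every pull of stage $l$ is made by a worker with index at least $d\in[0,1]$. Then the total payment $S_l$ of the stage, in its own units, and its total reward $Y_l$ satisfy $dS_l\le Y_l+402Na$.*

**Proof** Just before its last pull, each worker that is used satisfies $dS\le Y+400a$. That pull costs at most $H\le2a$. Sum over the $N$ workers. ■

It remains to find one worker whose index stays near $\gamma_l$. We give each worker its own independent sequence of jobs. Its infinite trajectory is then defined regardless of how often it is called.

In steps ($\mathcal S1$) to ($\mathcal S3$), we fix a stage with $1/4\le\gamma_l\le1$, use its units, and write $\gamma$ for $\gamma_l$. We drop the arm subscript. Let $\bar F(t)=\mathbb P(c>t)$, and call $\Delta(\tau)=\gamma-\rho(\tau)\in[0,1]$ the *gap* of the cap $\tau$.

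($\mathcal S1$) *Below a good cap, the tail is light.*

**Lemma 3** *If $\tau\ge1$ and $\Delta=\Delta(\tau)\le1/8$, then*

$$\mu^c(\tau)\le10\mu^c(1),\qquad \bar F(t)\le40\mu^c(1)\,(e^{-t/4}+\Delta)\quad\text{for }1\le t\le\tau.\tag{1}$$

*Moreover, the range of some worker contains a cap with gap at most $46/a$.*

**Proof** For every $\tau\ge1$,

$$\mu^r(\tau)\le\mu^r(1)+\bar F(1)\le(\gamma+1)\mu^c(1).\tag{2}$$

Dividing by $\rho(\tau)\ge\gamma-1/8$ gives the first claim.

For $t\in[1,\tau]$, put $G(t)=\mu^c(\tau)-\mu^c(t)=\int_t^\tau\bar F$. Since $\mu^r(t)\le\gamma\mu^c(t)$,

$$\gamma G(t)\le\mu^r(\tau)-\mu^r(t)+\Delta\mu^c(\tau)\le\bar F(t)+\Delta\mu^c(\tau).$$

Hence $G'\le-G/4+\Delta\mu^c(\tau)$ almost everywhere, and so $G(t)\le\mu^c(\tau)(e^{-(t-1)/4}+4\Delta)$. The second claim follows from $\bar F(t)\le G(t-1)$ for $t\ge2$, and from $\bar F(t)\le\mu^c(1)$ for $t<2$.

Finally, take an arm and a cap $\tau$ with gap at most $1/(8a)$. If $\tau\le H$, we are done. Otherwise $\rho(H)\ge\rho(\tau)-\bar F(H)/\mu^c(\tau)$, and (1) gives $\Delta(H)\le46/a$. ■

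($\mathcal S2$) *One phase estimates all caps at once.*

Fix a worker. Put $m=\mu^c(\sigma)$ and $I(\tau)=\int_\sigma^\tau\sqrt{\bar F(t)/m}\,dt$.

**Lemma 4** *Consider a phase with cap $\tau\in[\sigma,\bar\sigma]$ and target $n\ge1$. Its error $\xi=\sup_{\sigma\le s\le\tau}|\hat\rho(s)-\rho(s)|$ satisfies*

$$\|\xi\|_4\le Cn^{-1/2}\big(1+I(\tau)+\tau n^{-1/2}\big).$$

**Proof** Let $J$ be the number of pulls in the phase. For a function $f$ of a job, write $M(f)=\sum_{j\le J}(f_j-\mathbb Ef)$. The sum of $c\wedge\sigma$ over the phase is at most $n+1$. Wald's identities therefore give $\|Jm\|_2\le n+1+\sqrt{n+1}\le4n$.

A martingale that starts at zero, has increments bounded by 1, and has predictable variation $V$ has fourth moment at most $C(\mathbb EV^2+1)$ (Burkholder, 1973, Theorem 21.1). Consequently,

$$\|M(f)\|_4\le C(\sqrt{np}+1)\qquad\text{whenever }0\le f\le1\text{ and }\mathbb Ef\le pm.\tag{3}$$

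Taking $f=c\wedge\sigma$ shows that $\|Jm\|_4\le Cn$.

For the costs, write $c\wedge s=c\wedge\sigma+\int_\sigma^s\mathbf 1\{c>t\}\,dt$. By (3) and Minkowski's inequality,

$$\big\|\sup_s|M(c\wedge s)|\big\|_4\le C\big(\sqrt n+\sqrt n\,I(\tau)+\tau\big).$$

For the rewards, note that $\mu^r(\tau)\le2m$. This follows from $\tau\le2\sigma$ for a short worker, and from (2) for a long one. Generate $c$ as the quantile of a uniform variable $\omega$, so that $\{c\le s\}=\{\omega\le\mathbb P(c\le s)\}$. The measure $\mathbb E[r\mathbf 1\{\omega\in\cdot\}]$ has no atoms. Bisect $[0,\mathbb P(c\le\tau)]$ repeatedly, so that level $q$ consists of $2^q$ intervals of equal measure. Stop at the last level $Q$ with $2^Q\le n$.

By (3), the maximum of $|M(r\mathbf 1\{\omega\in A\})|$ over the intervals $A$ of level $q$ has $L^4$ norm at most $C2^{q/4}\sqrt{n2^{-q}}$. These bounds sum to at most $C\sqrt n$. An initial segment ending at an endpoint of level $Q$ is a disjoint union of at most one interval from each level. Any other initial segment lies between two consecutive such segments, and by monotonicity this adds an error of at most $4Jm/n$. Thus

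$$\big\|\sup_s|M(r\mathbf 1\{c\le s\})|\big\|_4\le C\sqrt n.$$

Finally,

$$\hat\rho(s)-\rho(s)=\frac{M(r\mathbf 1\{c\le s\})-\rho(s)M(c\wedge s)}{\sum(c\wedge s)},$$

where $\rho(s)\le1$ and the denominator is at least $n$. ■

($\mathcal S3$) *One index stays high.*

**Lemma 5** *For the worker given by Lemma 3, let $u\in[0,\gamma]$ be the least number such that its index is always at least $\gamma-u$. Then $\mathbb Eu\le C/a$.*

**Proof** Since $u\le1$, we may assume that $a$ exceeds a large universal constant. Let $\xi_k$ be the error of phase $k$, and put

$$e_k=2\xi_k\mathbf 1\{2\xi_k>\epsilon_k\},\qquad w=\frac{46}{a}+\sum_{k\le k_0}e_k.$$

($\mathcal S3$-1) *The gaps of the caps.* Let $\Delta_k^*$ be the least gap in $[\sigma,\tau_k]$. If $2\xi_k\le\epsilon_k$, a cap attaining it survives phase $k$. The empirical maximizer always survives, and its gap is at most $\Delta_k^*+2\xi_k$. Hence $\Delta^*_{k+1}\le\Delta_k^*+e_k$, and

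$$\Delta(\tau_{k+1})\le\Delta_k^*+2\xi_k+\epsilon_k\le2\epsilon_k+w.\tag{4}$$

($\mathcal S3$-2) *The first phase removes heavy tails.* Since $\bar F(t)\le m/\sigma$ for $t\ge\sigma$, we have $I(\bar\sigma)\le1$ for a short worker and $I(\bar\sigma)\le H$ for a long one. Lemma 4 gives $\mathbb E\xi_1^4\le CH^4/n_1^2$.

For a short worker, let $\mathcal E$ be the sure event. For a long worker, let $\mathcal E=\{\Delta(\tau_2)\le H^{-2}\}$. As $\epsilon_1=a^{-1/16}$ and $a$ is large, the first inequality in (4) yields

$$\mathbb P(\mathcal E^c)\le\mathbb P(\xi_1>H^{-2}/4)\le CH^{12}a^{-3/2}\le C/a.$$

On $\mathcal E$, every $k\ge2$ satisfies

$$\mu^c(\tau_k)\le10m,\qquad I(\tau_k)\le C,\qquad \int_0^{\tau_k}2t\bar F(t)\,dt\le Cm.\tag{5}$$

For a short worker, this follows from $\tau_k\le2\sigma\le1$. For a long worker, apply (1) to $\tau_2$ and use $\tau_k\le\tau_2\le H$. The last integral in (5) is the second moment of the payment.

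We have $e_k\le16\xi_k^4/\epsilon_k^3$ and $1/(n_k^2\epsilon_k^3)=n_k^{1/4}a^{-3/2}$. Apply Lemma 4 to each phase conditionally on the earlier ones. Since $H\le C\sqrt{n_1}$ and $n_{k_0}\le2a^2$,

$$\mathbb E[w\mathbf 1_{\mathcal E}]\le\frac{46}a+Ca^{-3/2}\Big(H^4n_1^{1/4}+\sum_{k=2}^{k_0}n_k^{1/4}\Big)\le\frac Ca.$$

($\mathcal S3$-3) *The realized rewards.* Condition on a first phase in $\mathcal E$, and fix $v\in(0,1]$. To each pull in a phase $k\ge2$, associate

$$Z=\gamma(c\wedge\tau_k)-r\mathbf 1\{c\le\tau_k\}-\big(10\Delta(\tau_k)+v\big)(c\wedge\sigma).$$

We have $Z\le H$. By (5), given the past, $\mathbb EZ\le-vm$ and $\mathbb EZ^2\le C_1m$ for a universal constant $C_1$. Take $\theta=\min\{v/C_1,1/H\}$. Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp(\theta\sum Z)$ is a supermartingale. So some partial sum of the $Z$ exceeds $a$ with probability at most $e^{-\theta a}$.

Let $v^*$ be the infimum of those $v\in(0,1]$ for which no partial sum exceeds $a$, with $v^*=1$ if there is none. Integrating over $v$ gives

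$$\mathbb E[v^*\mathbf 1_{\mathcal E}]\le C_1/a+e^{-a/H}\le C/a.$$

The first phase costs at most $H(n_1+1)\le a$. If $v^*<1$, then by (4) the worker satisfies, at all times,

$$\gamma S-Y\le2a+20\sum_{k=2}^{k_0}\epsilon_{k-1}(n_k+1)+(20\epsilon_{k_0}+10w+v^*)S.$$

The sum is at most $3a^{1/2}\sum_{k<k_0}n_k^{1/4}\le19a$, so the first two terms total less than $400a$. Also $\epsilon_{k_0}\le1/a$. Therefore $u\le20/a+10w+v^*$ on $\mathcal E$, and this is trivially true when $v^*=1$. Taking expectations proves the lemma. ■

($\mathcal S4$) *Sum over the stages.*

We restore the original meaning of $\gamma$ and mark stage quantities with the subscript $l$. Let $l^*$ be the stage with $\gamma_{l^*}\in(1/2,1]$, and put $N^*=N_{l^*}$. Then $N^*\le CK\log(e/(\lambda\gamma))$.

If $l\le l^*-2$, then $\gamma_l\le1/4$, and Lemma 2 with $d=1/4$ gives

$$\gamma_lS_l\le Y_l+C\gamma_lN_la_l.$$

If $l\in\{l^*-1,l^*\}$, then Lemma 2 with $d=\gamma_l-u_l$ gives the same inequality with the additional term $u_lS_l\le u_lg_lB+H_l$.

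If play ends by stage $l^*$, then $\Lambda\le\sum_{l\le l^*}\gamma_lS_l$. Otherwise all indices of stage $l^*$ fell below $1/4$, so that $u_{l^*}>1/4$ and $\Lambda\le4u_{l^*}\Lambda$. In both cases,

$$\Lambda-\text{total reward}\le C\sum_{l\le l^*}\gamma_lN_la_l+C\Lambda(u_{l^*-1}+u_{l^*}),$$

where $u_{-1}=0$.

Now $\gamma_lN_la_l\le2\gamma_lN^*+\sqrt{\gamma_lN^*\Lambda}$, and the $\gamma_l$ form a geometric sequence. Lemma 5 gives $\Lambda\,\mathbb Eu_l\le C\sqrt{N^*\Lambda}$ for the last two stages. The expectation of the left side is thus at most $C(N^*+\sqrt{N^*\Lambda})$. It is also at most $\Lambda$, and $N^*\wedge\Lambda\le\sqrt{N^*\Lambda}$. With Lemma 1, we have proved the following.

**Theorem 6** *For all job distributions on $[0,1]\times[\lambda,\infty]$ and all $B>0$, the regret of Budget-Cap is at most*

$$\min\Big\{\Lambda,\ C\sqrt{K\Lambda\log\frac e{\lambda\gamma}}\Big\},$$

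*where $\Lambda=\gamma B\in[R^*,R^*+1]$.*

### 3.4. Lower Bound

**Theorem 7** *Let $K\ge1$, $B>0$ and $0<\bar\gamma\le1/\lambda$, and put $\bar\Lambda=\bar\gamma B$. For every algorithm, there is an instance with $\gamma\le\bar\gamma$ on which its regret is at least*

$$\frac1C\min\Big\{\bar\Lambda,\ \sqrt{K\bar\Lambda\log\frac e{\lambda\bar\gamma}}\Big\}-1.$$

**Proof** Put

$$\beta=2^{-18}\bar\gamma,\qquad L=\Big\lfloor\log_2\frac1{4\beta\lambda}\Big\rfloor,\qquad N=KL,\qquad \alpha=\min\Big\{1,\frac18\sqrt{\frac N{\beta B}}\Big\}.$$

Then $L\ge16$ and $L\ge\log(e/(\lambda\bar\gamma))$.

($\mathcal S1$) *The instances.* All rewards equal 1. Under $\mathbb P_0$, the cost of every arm equals $\lambda$ with probability $\beta\lambda$, and has hazard rate $\beta$ after age $\lambda$. Thus every cap has ratio $\beta$.

For $i\le K$ and $j\le L$, obtain $\mathbb P_{ij}$ by raising the hazard rate of arm $i$ to $(1+\alpha)\beta$ on the window $(s,2s]$, where $s=2^{j-1}\lambda$. For that arm and every $\tau\ge\lambda$,

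$$\mu^r(\tau)=\beta\mu^c(\tau)+\alpha\beta\,\mathbb E[\text{time the pull spends in the window}].\tag{6}$$

In particular, $\gamma\le2\beta\le\bar\gamma$ and $\mathbb P(c\le2s)\le4\beta s\le1/2$. A pull with cap $2s$ therefore spends expected time at least $s/2$ in the window, and it costs at most $2s$. By Lemma 1,

$$R^*\ge\beta B(1+\alpha/4)-1.$$

($\mathcal S2$) *The window cannot be found.* Cut the last pull off when the budget is exhausted. Let $A_{ij}$ be the total time that arm $i$ spends in window $j$, so that $\sum_{i,j}A_{ij}\le B$. By (6), the expected reward under $\mathbb P_{ij}$ is at most $\beta B+\alpha\beta\,\mathbb E_{ij}A_{ij}$.

The log-likelihood ratio of $\mathbb P_0$ to $\mathbb P_{ij}$ is $\alpha\beta A_{ij}$ minus $\log(1+\alpha)$ times the number of completions of arm $i$ in window $j$. Under $\mathbb P_0$, that number has mean $\beta\,\mathbb E_0A_{ij}$. Hence

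$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})\le\tfrac12\alpha^2\beta\,\mathbb E_0A_{ij}.$$

By the inequalities of Pinsker and Jensen,

$$\frac1N\sum_{i,j}\mathbb E_{ij}A_{ij}\le\frac BN+B\sqrt{\frac{\alpha^2\beta B}{4N}}\le\frac B8.$$

The average regret over the $N$ instances is thus at least $\alpha\beta B/8-1$. ■

We make three comments on Theorems 6 and 7.

- The function $\gamma\log(e/(\lambda\gamma))$ increases on $(0,1/\lambda]$. The two theorems therefore determine the minimax regret over $\{\gamma\le\bar\gamma\}$ as soon as $\bar\Lambda$ exceeds a universal constant.
- The continuum of caps in one octave is as hard to learn as a single arm. So is the whole range of caps above $1/\gamma$.
- The minimax regret is $o(\bar\Lambda)$ exactly when $\bar\Lambda/(K\log(e/(\lambda\bar\gamma)))\to\infty$, provided $\bar\Lambda\to\infty$. This logarithm is the one that Luby et al. (1993) found for the time to a first success. Letting $\lambda\to0$ shows that a minimum charge is necessary.

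## 4. Budgeted Bandits with Uninterruptible Costs

### 4.1. Problem Formulation

We now take the multi-armed model of Xia et al. (2015) and drop its assumptions on the costs. Each arm has a distribution on $[0,1]\times[0,\infty]$ with $\mathbb P(c>0)>0$. There are no caps and no minimum charge. Play ends in the first round $T$ in which the total cost exceeds $B$. As in that paper, the reward of round $T$ is counted. The benchmark $R^*$ and the regret are defined as before.

Replacing every cost $c$ by $c\wedge2B$ does not change the game, and we do so from now on. The total cost is then at most $3B$. Let $\mu_i^r$ and $\mu_i^c$ be the mean reward and the mean truncated cost of arm $i$. Put

$$\gamma=\max_i\frac{\mu^r_i}{\mu_i^c},\qquad\Lambda=\gamma B,\qquad b=\frac BK.$$

We again assume $\gamma>0$. For $x>0$, define

$$h_x(c)=\frac c{c+x},\qquad\psi(x)=\max_i\frac{\mathbb E_i[c\,h_x(c)]}{\mu_i^c}.$$

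Thus $\psi(x)$ is a smoothed version of the share of expenditure that goes to pulls costing more than $x$. It decreases continuously from 1 to 0. Let $\delta\in(0,1)$ be the unique solution of

$$\delta=\psi(\delta B/K).\tag{7}$$

### 4.2. Algorithm

Algorithm 3 discounts the cost that an arm has incurred. The scale $x$ of the discount is chosen from the data of that arm. Let $\ell(s)=1+\sqrt{b/s}$.

**Algorithm 3** The Budget-Free Algorithm (Input: $B$)

In each round:

1. For an arm with past costs $c_1,\dots,c_n$ and total cost $s$, set $L=0$ if $s=0$. Otherwise set
$$L=s-2\inf_{x\in2^{\mathbb Z}}\Big\{\sum_{j\le n}c_jh_x(c_j)+x\ell(s)+\frac{xs}b\Big\}.$$
2. If the arm has earned $Y$ in total, give it the index $D=\sup\{g>0:gL\le Y+\sqrt{gb}\}$.
3. Pull an arm with the largest index.

Observe that $L\le s$, and that $D\ge g$ if and only if $gL\le Y+\sqrt{gb}$.

### 4.3. Regret Analysis

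Write $x^*=\delta b$ and $h=h_{x^*}$. We will use the relation

$$c=x\,h_x(c)+c\,h_x(c)\le x+c\,h_x(c).\tag{8}$$

**Lemma 8** *We have $\Lambda\le R^*\le\min\{3,1+4\delta\}\Lambda$.*

**Proof** Any policy earns at most $\gamma\,\mathbb E\sum_{t\le T}c_t$ in expectation, with equality if it always pulls an arm of ratio $\gamma$. The sum lies in $(B,B+c_T]$, and $c_T\le2B$. By (7) and (8),

$$\mathbb Ec_T\le x^*+\mathbb E\sum_{t\le T}c_th(c_t)\le x^*+3\delta B\le4\delta B.\qquad■$$

($\mathcal S1$) *The best arm is rarely underestimated.*

Fix an arm of ratio $\gamma$, with mean reward $\mu$ and mean cost $m$. Let $Y_n$ and $L_n$ be its statistics after $n$ pulls, and put $a=\sqrt{\gamma b/2}$. Define

$$V_1=\sup_{n\ge1}\Big(1-\frac{Y_n+a}{n\mu}\Big)_+,\qquad V_2=1\wedge\sup_{n\ge1}\Big(\frac{L_n}{nm}-1\Big)_+.$$

**Lemma 9** *We have $\mathbb EV_1\le1/(2a)$ and $\mathbb EV_2\le25\delta$.*

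**Proof** Fix $v\in(0,1)$. Since $\mathbb Ee^{-2vr}\le e^{-2v(1-v)\mu}$, Ville's inequality gives $\mathbb P(V_1>v)\le e^{-2va}$. Integrating proves the first claim.

Suppose that $V_2>v$. Write $W=\sum_{j\le n}c_jh_x(c_j)$ and $Z=\sum_{j\le n}(xh_x(c_j)-m)$, so that $s=Z+nm+W$. Then, for some $n$ and some $x\in2^{\mathbb Z}$,

$$Z>vnm+W+2x\ell(s)+2xs/b.\tag{9}$$

For each fixed $x$, we bound the probability that (9) ever holds.

*Case $x\le2x^*$.* From (9), we get $vs\le Z+vnm+W<2Z-2x\ell(s)$. By the inequality of arithmetic and geometric means,

$$\frac Zx>\frac{vs}{2x}+\sqrt{\frac bs}\ge\Big(\frac{vb}x\Big)^{1/3}.$$

Since $e^{h_x(c)}\le1+c/x$, the process $e^{Z/x}$ is a supermartingale. The probability is therefore at most $\exp(-(vb/x)^{1/3})$. Its integral over $v$ is at most $6x/b$, and the sum over these $x$ is at most $24\delta$.

*Case $x>2x^*$.* Put $w=v+2x/b>4\delta$ and $\theta=\log(w/\delta)>1$. Inequality (9) implies $s>nm$, and hence $Z>wnm+2x$. We have $\mathbb Eh_x\le m/x$ and $\mathbb Eh_x^2\le m\psi(x)/x\le m\delta/x$. Thus

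$$\mathbb Ee^{\theta h_x}\le1+\theta\,\mathbb Eh_x+e^\theta\,\mathbb Eh_x^2\le\exp\big(\theta(1+w)m/x\big).$$

By Ville's inequality, the probability is at most $e^{-2\theta}=(\delta/w)^2$. Its integral over $v$ is at most $\delta^2b/(2x)$, and the sum over these $x$ is at most $\delta/2$. ■

($\mathcal S2$) *The total discount is small.*

For each arm that is pulled, let $s_i$ be its final total cost, and let $L_i^-$ be its value of $L$ just before its last pull. Put $P=\sum_i(s_i-L_i^-)\ge0$.

**Lemma 10** *We have $\mathbb EP\le35\delta B$.*

**Proof** In the definition of $L$, choose the grid point $x$ in $(x^*/(2\ell(s)),\,x^*/\ell(s)]$. Then $h_x\le2\ell(s)h$, so

$$s-L\le4\ell(s)\sum_jc_jh(c_j)+2x^*+2\delta s.$$

Let $\sigma_t$ be the total cost of arm $i_t$ up to and including round $t$. We bound the last cost of each arm by (8) and use that $\ell$ is decreasing. This gives

$$P\le3Kx^*+6\delta B+4\sum_{t\le T}c_t\,\ell(\sigma_t)\,h(c_t),\tag{10}$$

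where terms with $c_t=0$ are zero.

Condition on the past and on $i_t$. As functions of $c_t$, the factor $\ell(\sigma_t)$ decreases and the factor $h(c_t)$ increases. They therefore have nonpositive covariance under the size-biased cost distribution, so

$$\mathbb E[c_t\ell(\sigma_t)h(c_t)\mid\text{past},i_t]\le\delta\,\mathbb E[c_t\ell(\sigma_t)\mid\text{past},i_t].$$

On every path,

$$\sum_{t\le T}c_t\ell(\sigma_t)\le\sum_i\int_0^{s_i}\ell(s)\,ds=\sum_i\big(s_i+2\sqrt{bs_i}\big)\le(3+2\sqrt3)B.$$

Substituting into (10), with $Kx^*=\delta B$, proves the lemma. ■

($\mathcal S3$) *Combine the bounds.*

Let $V=V_1+V_2$ and $g=\gamma(1-V)$. If $V\le1/2$, then for all $n\ge1$,

$$gL_n\le(1-V)(1+V_2)n\mu\le(1-V_1)n\mu\le Y_n+\sqrt{gb}.$$

So the best arm always has index at least $g$, and every arm has index at least $g$ when it is last pulled. Summing over the arms, the total reward is at least $g(B-P)-K\sqrt{\gamma b}$. Rewards are nonnegative, so for every value of $V$,

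$$\text{total reward}\ge(1-2V)\Lambda-\gamma P-\sqrt{K\Lambda}.$$

By Lemmas 8, 9 and 10, the regret is at most $(1+\sqrt2)\sqrt{K\Lambda}+(4+50+35)\delta\Lambda$. This proves the next theorem.

**Theorem 11** *On every instance and for every $B>0$, the regret of Budget-Free is at most*

$$3\sqrt{KR^*}+90\,\delta R^*.$$

For costs in $[0,1]$, we have $\psi(x)\le1/x$ and hence $\delta\le\sqrt{K/B}$. The distribution-free regret in the model of Xia et al. (2015) is therefore $O(\sqrt{KR^*}+R^*\sqrt{K/B})$, with no logarithm and no dependence on $\lambda$.

### 4.4. Lower Bound

Let $F$ be any distribution on $[0,\infty]$ other than the point mass at zero, and let $\mu\in(0,1/2]$. Let $\mathcal N(F,\mu)$ be the set of instances in which every arm has a mean reward in $[\mu,2\mu]$ and a cost density in $[1/2,2]$ with respect to $F$.

Let $m$ be the truncated mean of $F$, and put $\Lambda_F=\mu B/m$. Let $\psi_F$ and $\delta_F$ be the values of $\psi$ and $\delta$ when all arms have cost distribution $F$.

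**Theorem 12** *For all $F$, $\mu$, $B>0$ and $K\ge2$, the minimax regret over $\mathcal N(F,\mu)$ is within universal constant factors of*

$$\min\{\Lambda_F,\sqrt{K\Lambda_F}\}+\delta_F\Lambda_F.$$

*Budget-Free attains this rate without knowing $F$ or $\mu$.*

**Proof** On $\mathcal N(F,\mu)$ we have $\psi\le4\psi_F$, and hence $\delta\le4\delta_F$. Lemma 8 gives $\Lambda_F/2\le R^*\le12\Lambda_F$. The upper bound follows from Theorem 11, because the regret is also at most $R^*$. For the lower bound, we drop the subscript $F$.

($\mathcal S1$) *A testing bound.* Given two job distributions $\nu$ and $\nu'$, let all arms follow $\nu$ under $\mathbb P_0$. Under $\mathbb P_j$, let arm $j$ follow $\nu'$ instead. Put $n=\lceil B/(8m)\rceil$. We claim that if $\mathrm{KL}(\nu\|\nu')\le Km/(4B)$, then

$$\frac1K\sum_j\mathbb E_j\,\#\{t\le n:i_t\ne j,\ B_t\ge B/2\}\ge\frac n4\ge\frac B{32m}.\tag{11}$$

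To see this, continue the pulls arbitrarily after play ends. Over the first $n-1$ rounds, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$ is at most $1/32$. The average total variation distance is thus at most $1/8$. Markov's inequality gives $\mathbb P_0(B_t\ge B/2)\ge3/4$ for $t\le n$. Each round therefore contributes at least $\frac12\cdot\frac34-\frac18=\frac14$.

($\mathcal S2$) *Perturbing the rewards.* Let all costs follow $F$. Let the rewards be Bernoulli and independent of the costs, with mean $\mu$ under $\nu$ and mean $\mu(1+\alpha)$ under $\nu'$, where $\alpha=\frac14\min\{1,\sqrt{K/\Lambda}\}$.

The divergence is at most $\frac83\mu\alpha^2\le Km/(4B)$. The distribution of $T$ does not depend on the policy, so each pull of a wrong arm loses $\mu\alpha$. By (11), the average regret is at least $\alpha\Lambda/32$. This gives the first term.

Fix $k=10^{12}$. If $\delta^2\le8kK/\Lambda$, the first term dominates the second up to a constant. We may therefore assume the opposite. With $x=\delta B/K$, this implies

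$$m/x\le\delta/8,\qquad B/m\ge8k.\tag{12}$$

($\mathcal S3$) *A renewal identity.* From now on, all rewards equal $\mu$. Costs follow $F$ under $\nu$. Under $\nu'$ they follow a distribution $F'$ whose density with respect to $F$ is nonincreasing and lies in $[1/2,2]$. In particular, $F'$ is stochastically smaller than $F$.

Let $S'_t$ be the sum of $t$ independent draws from $F'$, and let $U(z)=\sum_{t\ge0}\mathbb P(S'_t\le z)$. Then $R^*\ge\mu U(B)$ under each $\mathbb P_j$. We use the standard facts that $U(z)=1+\mathbb E_{F'}U(z-c)$ for $z\ge0$, and that $U(z+d)-U(z)\le U(d)$ for $d\ge0$.

Let $\Phi(z)$ be the average of $\mu U$ over $[z,z+d]$, with $\Phi=\mu U$ when $d=0$. For $z\ge0$, put

$$A(z)=\Phi(z)-\mu-\mathbb E_F\Phi(z-c)=\mathbb E_{F'}\Phi(z-c)-\mathbb E_F\Phi(z-c)\ge0.$$

Telescoping $\Phi(B_t)$ shows that the regret under $\mathbb P_j$ is at least

$$\mathbb E_j\sum_{t\le T}A(B_t)\mathbf 1\{i_t\ne j\}-\big(\Phi(B)-\mu U(B)\big).\tag{13}$$

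Choose $y>0$ with $\mathbb E_F(c-y)_+=m/10$. We distinguish two cases.

($\mathcal S4$) *The case $y\le B/k$.* Put $h=h_x$ and $q=\mathbb E_Fh/2$, and let $F'$ have density $(1-h/2)/(1-q)$. Since $-\log(1-z)\le z+z^2$ on $[0,1/2]$,

$$\mathrm{KL}(F\|F')\le\frac{\mathbb E_Fh^2}4\le\frac{m\delta}{4x}=\frac{Km}{4B}.$$

The mean of $F'$ lies in $[m/2,m]$, and $\mathbb E_{F'}(c-y)_+\le m/10$. Wald's identity then gives $U(y)\le2y/\mathbb E_{F'}[c\wedge y]\le5y/m$.

Every point $z'\ge0$ is covered by exactly one renewal interval, so $\int_{[0,z']}\mathbb P_{F'}(c>z'-s)\,U(ds)=1$. For $z\ge0$, integrate this identity over $z'\in(z+y,z+2y]$, and split the resulting integral at $s=y$:

$$y=\int_0^\infty\mathbb P_{F'}(c>s)\big[U(z+2y-s)-U(z+y-s)\big]ds\le m\big[U(z+2y)-U(z)\big]+\frac m{10}U(y).$$

Thus $U(z+2y)-U(z)\ge y/(2m)$. With $d=2y$, the function $\Phi$ has slope at least $\mu/(4m)$ on $[0,\infty)$. It follows that $c\mapsto\Phi(z-c)+\frac\mu{4m}(c\wedge z)$ is nonincreasing.

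For $z\in[B/2,B]$, we have $c/4\le c\wedge z\le c$. Stochastic domination and (12) now give

$$A(z)\ge\frac\mu{4m}\cdot\frac{\mathbb E_F[(c\wedge z)(h/2-q)]}{1-q}\ge\frac\mu8\Big(\frac\delta4-\frac mx\Big)\ge\frac{\mu\delta}{64}.$$

Also $\Phi(B)-\mu U(B)\le\mu U(2y)\le10\Lambda y/B$. By (11) and (13), the average regret is at least $\delta\Lambda/2048-10\Lambda y/B$.

It remains to bound $y$. We have $\delta=\psi(x)\ge y/(10(y+x))$. If $y\ge x$, then $\delta\ge1/20$. If $y<x$, then $y\le20\delta x\le10\delta^2B$. Combined with $y\le B/k$, either case gives $y/B\le20\delta/\sqrt k$. The average regret is therefore at least $\delta\Lambda/4096$.

($\mathcal S5$) *The case $y>B/k$.* Call a cost *large* if it exceeds $B/k$, and let $p$ be the probability of a large cost under $F$. The definition of $y$ gives $p\ge m/(20B)$. Let $F'$ have density $(1-\frac12\mathbf 1\{c\text{ large}\})/(1-p/2)$, and take $d=0$.

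Fewer than $k$ large costs precede any round $t\le T$. On such histories, $d\mathbb P_j/d\mathbb P_0\ge2^{-k}$. Averaging (13) over $j$ and telescoping under $\mathbb P_0$, we find that the average regret is at least

$$2^{-k-1}\,\mathbb E_0\sum_{t\le T}A(B_t)=2^{-k-1}\mu\sum_{t\ge0}\big[\mathbb P(S_t'\le B)-\mathbb P(S_t\le B)\big],\tag{14}$$

where $S_t$ is the sum of $t$ independent draws from $F$.

Couple the two sums as follows. Start from the draws of $F'$. Independently with probability $p/2$, replace each draw that is not large by a fresh large draw from $F$. The resulting draws follow $F$, and $S_t\ge S_t'$.

Let $B/(4m)\le t\le B/(2m)$. By Markov's inequality, $S'_t\le B$ with probability at least $1/2$. On this event, by (12), at least $B/(8m)$ of the draws are not large. Divide them into $k$ groups of size at least $B/(16mk)$. With probability at least $(1-e^{-1/(640k)})^k$, every group contains a replacement, and then $S_t>B$.

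There are at least $B/(8m)$ such integers $t$, and all other terms of (14) are nonnegative. Hence (14) is at least $\Lambda/C\ge\delta\Lambda/C$. ■

Theorem 12 also tells us when learning is possible at all.

**Corollary 13** *Fix $F$, $\mu$ and $K\ge2$, and let $B\to\infty$. The minimax regret over $\mathcal N(F,\mu)$ is $o(\Lambda_F)$ if and only if $z\mapsto\int(c\wedge z)\,F(dc)$ is slowly varying at infinity.*

**Proof** By (7), $\delta_F\to0$ if and only if $\psi_F(\eta B)\to0$ for every $\eta\in(0,1)$. For all $x,x'>0$,

$$\tfrac12(c-x)_+\le c\,h_x(c)\le2(x'/x)\,c+2(c-x')_+.$$

The condition is therefore equivalent to $\mathbb E_F[c\wedge\eta B]/\mathbb E_F[c\wedge2B]\to1$ for every such $\eta$, which is slow variation. Slow variation also implies $\Lambda_F\to\infty$. Now apply Theorem 12. ■

## 5. Examples

Let $F$ be the Pareto distribution with $\mathbb P(c>z)=z^{-p}$ for $z\ge1$. Fix $K\ge2$ and $\mu$, and let $B\to\infty$. Table 1 gives the order of $\psi_F(x)$ for $2\le x\le B$, found by direct integration, and the rates that follow from (7) and Theorem 12.

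Table 1: Orders of magnitude on $\mathcal N(F,\mu)$ without interruption

| Tail index | $\psi_F(x)$ | $R^*$ | Minimax regret |
|---|---|---|---|
| $p>2$ | $1/x$ | $B$ | $\sqrt B$ |
| $p=2$ | $(\log x)/x$ | $B$ | $\sqrt{B\log B}$ |
| $1<p<2$ | $x^{1-p}$ | $B$ | $B^{1/p}$ |
| $p=1$ | $\log(2B/x)/\log B$ | $B/\log B$ | $B\log\log B/\log^2B$ |
| $0<p<1$ | $1$ | $B^p$ | $B^p$ |

Budget-Free attains every row without knowing $p$. In the fourth row the mean cost is infinite, yet the regret is $o(R^*)$. In the last row, every algorithm loses a constant fraction of $R^*$ on some instance.

If pulls can be interrupted, with $\lambda=1$, then a constant cap already has a ratio bounded away from zero. In all five rows, $R^*$ then has order $B$, and Budget-Cap has regret $O(\sqrt B)$.

## 6. Conclusions and Future Work

We have determined the distribution-free regret of budgeted bandits with no assumption on the tails of the costs. When pulls can be interrupted, the tails are irrelevant, and the minimum charge enters through the square root of a logarithm. When they cannot, no minimum charge is needed, and the tails enter through the fixed point (7).

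Three questions remain. First, we have not optimized the constants, some of which are very large, and we have not tested the algorithms empirically. Second, a running job may report its progress, in which case a stopping rule can use more than the elapsed time. Third, our results do not cover budgeted linear bandits, where capping a cost destroys the linearity of its mean.
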